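\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\e}{\varepsilon}

\begin{document}
\title{\Large\bf On the Nonexistence of Ruin-Minimizing Reinsurance Strategies under the Sparre Andersen Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We study whether the minimal ruin probability under dynamic non-cheap proportional reinsurance is attained when claims arrive as a renewal process. We assume that the interclaim density is $C^1$, of bounded variation and positive on $(0,\infty)$, and that the claim distribution $G$ has unbounded support and satisfies $G(y)=O(y)$ at zero. Under the net profit condition, we prove that the minimal ultimate ruin probability is attained for every reinsurance loading and every initial state if and only if the arrivals are Poisson. For every non-Poisson process and every finite horizon, attainment also fails on an open set of states when the loading is small. If $G$ is strictly increasing and the interclaim hazard rate initially falls faster than an explicit threshold, then it fails for every finite horizon and every state below the safe level. In that case the best strategies with $n$ revisions of the retention lose an amount of exact order $1/n$. The same minimum is always attained by a randomized treaty.

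\medskip
\noindent{\bf Keywords:} Sparre Andersen model, Ruin probability, Optimal reinsurance, Chattering control, Randomized reinsurance.

\medskip
\noindent{\bf 2020 Mathematics Subject Classification:} 91G05, 93E20, 49J45, 60K05

\section{Introduction}

We ask whether an insurer who controls its ruin probability by proportional reinsurance has a best way of doing so. For Poisson arrivals and an infinite horizon it does: Schmidli \cite{Sch} solved the Hamilton-Jacobi-Bellman (HJB) equation and obtained an optimal feedback strategy. Hipp and Vogt \cite{HV}, Hipp and Taksar \cite{HT} and Preischl and Thonhauser \cite{PT} treated other treaties and criteria in the same model. Dickson and Waters \cite{DW} computed finite-horizon strategies that are revised once a year.

Much less is known for renewal arrivals. For the dividend and investment problem, Bai, Ma and Xing \cite{BMX} added the time since the last claim to the state, and Bai and Ma \cite{BM} constructed $\e$-optimal strategies. Tian and Bai \cite{TB} took up the reinsurance problem. They characterized the maximal finite-horizon survival probability as the unique constrained viscosity solution of its HJB equation. This leaves open what the insurer should do. The usual next step would be to prove enough regularity for a verification theorem.

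We show that this step cannot be taken in general, because there may be no optimal strategy to verify. Let $p$ be the premium rate, $\eta$ the reinsurer's loading, $\lambda$ the interclaim hazard rate, $G$ the claim distribution, and $\gamma=\limsup_{y\downarrow0}G(y)/y$. All our results assume an interclaim density that is $C^1$, of bounded variation and positive on $(0,\infty)$, unbounded claims, and $\gamma<\infty$.

\begin{enumerate}
\item Attainment characterizes the Poisson process. With an infinite horizon and the net profit condition, optimal strategies exist for all loadings and all initial states if and only if the arrivals are Poisson (Theorem \ref{char}). For every other arrival process, they also fail to exist on an open set of states for each finite horizon, once $\eta$ is small (Theorem \ref{small}).
\item The failure can be total. Suppose that $G$ is strictly increasing, $\lambda(0)>0$ and $-\lambda'(0)/\lambda(0)>\eta p\gamma$. Then, for every finite horizon, no optimal strategy exists from any state where ruin cannot be ruled out by full reinsurance. At each such state the loss from allowing only $n$ revisions of the retention has exact order $1/n$ (Theorem \ref{global}). This covers, for instance, every nondegenerate finite mixture of exponential interclaim times with lognormal claims, for all $p$ and $\eta$.
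\item The same value is always attained if the retention may be drawn at random when a claim occurs (Theorems \ref{dpp} and \ref{approx}). For short horizons and zero capital we identify the optimal treaty under an explicit condition (Theorem \ref{short}): it cedes the whole claim with probability $1/(1+\eta)$, and nothing otherwise. The constant in that condition is sharp for a class of infinite-mean claims (Proposition \ref{bold}).
\end{enumerate}

The mechanism is as follows. With no capital, any positive retention makes the next claim fatal. Yet the insurer must keep an average retention of at least $\eta/(1+\eta)$ to pay for its cover, so it has to alternate between no cover and full cover. If the claim intensity is expected to fall, every unprotected period is best postponed as long as possible, and the alternation becomes infinitely fast. The Poisson process is the only renewal process in our class whose intensity is never expected to fall.

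The main difficulty is that the payoff of this problem contains the unknown value function, and that intermediate retentions must be excluded without any smoothness. We use a one-sided slope bound for the value function to show that the loss of a strategy controls the area under its surplus path. A differential inequality for this area then forces the path to rest at zero.

Several tools come from earlier work. Relaxed controls for piecewise deterministic processes are developed by Davis \cite{Dav} and, for risk processes, by Sch\"al \cite{Sc}. Comparing two paths through the area between them goes back to Miele \cite{Mi}. Randomized treaties are known to help in static problems; see Gajek and Zagrodny \cite{GZ} and Albrecher and Cani \cite{AC}. We know of no earlier nonexistence result for the present problem.

Section 2 describes the model, and Section 3 gives estimates for the value function. Section 4 constructs the optimal randomized strategy. Section 5 contains the nonexistence theorems, and Section 6 their converses.

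\section{Model and Assumption}

Let $N$ be a renewal process whose interclaim times $T_i$ have distribution $F$, density $f$ and hazard rate $\lambda=f/\bar F$. The claims $U_i>0$ are i.i.d.\ with distribution $G$ and independent of $N$; a generic claim is written $U$. Put $Q_t=\sum_{i\le N_t}U_i$. Let $\sigma_1<\sigma_2<\cdots$ be the claim times, and let $W_t$ be the \emph{age}, that is, the time since the last claim. If $W_0=w$, then $\sigma_1$ has density $f_w(r)=f(w+r)/\bar F(w)$.

Fix $p,\eta>0$ and write
\[
k=\eta p,\qquad c=p+k .
\]
As in \cite{TB}, a predictable retention $\pi_t\in[0,1]$ produces the surplus
\[
dX_t=(c\pi_t-k)\,dt-\pi_t\,dQ_t .
\]
A \emph{state} is $z=(\tau,x,w)$, where $\tau\in(0,\infty]$ is the remaining time, $x\ge0$ the capital and $w\ge0$ the age. The state $(s,x,w)$ of \cite{TB} is our $(T-s,x,w)$. We treat $\tau=\infty$ as an isolated point, with distance zero from itself. At or above the \emph{safe level} $x=k\tau$, full reinsurance rules out ruin. The \emph{net profit condition} is $\E U<p\,\E T_1$; it is assumed only where stated. The following assumption holds throughout.

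\begin{assum}\label{ass}
(1) $f\in C^1[0,\infty)$, $f>0$ on $(0,\infty)$, and $\|f'\|_1=\int_0^\infty|f'|<\infty$.
(2) $\bar G(y)>0$ for all $y$, and $\gamma:=\limsup_{y\downarrow0}G(y)/y<\infty$.
\end{assum}

Between claims, a predictable process is a deterministic function of the elapsed time, chosen according to the past \cite[Appendix A2]{Br}. We use this description and also allow randomization.

\begin{defn}
A \emph{plan} is a Borel map $r\mapsto\nu_r$ from $[0,\infty)$ to the probability measures on $[0,1]$. Its mean and its path from $x$ are
\[
\bar q_r=\int q\,\nu_r(dq),\qquad \xi_r=x+\int_0^r(c\bar q_t-k)\,dt .
\]
A plan is \emph{feasible} if $\xi\ge0$, and \emph{ordinary} if almost every $\nu_r$ is a point mass. A \emph{strategy} chooses a feasible plan at time $0$ and after each claim, as a Borel function of the past. The surplus follows $\xi$ until the next claim $U$. If that claim comes after a time $r$, the insurer pays $qU$, where $q$ is drawn independently from $\nu_r$. A strategy is \emph{ordinary} if all its plans are.
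\end{defn}

Feasibility is no real restriction. If the surplus is about to drift below zero, one can switch to retention $1$ for good. This does not lower the survival probability, keeps an ordinary strategy ordinary, and adds at most one change of retention. Up to this convention, the ordinary strategies are all the predictable retention processes. They include those of \cite{TB}.

Let $J(z;\pi)$ be the probability that $X\ge0$ up to time $\tau$ under the strategy $\pi$. Define
\[
V(z)=\sup_\pi J(z;\pi),\qquad v(\tau,x)=V(\tau,x,0),
\]
and call $\pi$ \emph{optimal} if it attains $V$. Section 4 shows that randomization does not change the supremum. For $n\ge1$, let $V_n$ be the supremum over ordinary strategies whose retention is piecewise constant, with at most $n$ changes (\emph{revisions}) before ruin or the horizon. Put $v_n=V_n(\cdot,\cdot,0)$.

\begin{defn}
A state is \emph{singular} if it has a neighbourhood $O$ and a constant $a>0$ such that, for all $z'\in O$, no ordinary strategy is optimal at $z'$ and
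\[
V(z')-V_n(z')\ge a/n\qquad\text{for all }n\ge1 .
\]
\end{defn}

Two objects will recur. The first is the \emph{coin}
\[
\nu^*=\tfrac pc\,\delta_0+\tfrac kc\,\delta_1 ,
\]
which gives the surplus zero drift. The second is the function
\begin{equation}\label{D}
D(w)=-\frac{f'(w)}{f(w)}-f(0)=\lambda(w)-\lambda(0)-\frac{\lambda'(w)}{\lambda(w)},
\end{equation}
defined where $f(w)>0$. The derivative of $t\mapsto\E[\lambda(W_t)\mid W_0=w]$ at $0$ is $-\lambda(w)D(w)$. Thus $D(w)>0$ means that the intensity is expected to fall.

\section{Basic Properties of the Value Function}

\begin{prop}\label{lip}
$V$ is nonincreasing in $\tau$, nondecreasing in $x$, and locally Lipschitz. Moreover,
\[
|v(\tau,x)-v(\tau',x')|\le\|f'\|_1\big(|\tau-\tau'|+|x-x'|/p\big).
\]
\end{prop}

\begin{proof}
Take a strategy $\pi$ for $z'=(\tau',x',w')$, and let $\varphi(r)$ be its survival probability given $\sigma_1=r$. Then $J(z';\pi)=\int_0^\infty f_{w'}\varphi$. Let $h\ge0$ satisfy $\tau-h\le\tau'$ and $x+ph\ge x'$. From $z$, use retention $1$ until time $h$. If no claim has occurred, follow $\pi$ as though starting from $z'$. The capital is then at least $x'$ and the remaining time at most $\tau'$, so
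\begin{equation}\label{shift}
V(z)\ge\int_0^\infty f_w(r+h)\varphi(r)\,dr .
\end{equation}
Hence $V(z')-V(z)\le\|f_{w'}-f_w(\cdot+h)\|_1$. All the claims follow by taking the smallest admissible $h$ and using $\|f(a+\cdot)-f(b+\cdot)\|_1\le|a-b|\,\|f'\|_1$.
\end{proof}

The next estimate sharpens the Lipschitz constant when ruin is unlikely. It is the source of the term $f(0)$ in \eqref{D}.

\begin{prop}\label{slope}
For each $e>0$ there is $\beta_0>0$, depending only on $f$ and $e$, with the following property. If $0\le h\le\beta_0$ and $v(\tau,ph)\ge1-\beta_0$, then
\[
v(\tau,ph)\le v(\tau+h,0)+(f(0)+e)h .
\]
\end{prop}

\begin{proof}
Let $h>0$. Take a nearly optimal $\pi$ for $z'=(\tau,ph,0)$, so that $\int f(1-\varphi)\le2\beta_0$. By \eqref{shift} with $z=(\tau+h,0,0)$, for every $R>0$,
\begin{align*}
\frac{J(z';\pi)-v(\tau+h,0)}h
&\le\frac{F(h)}h+\int_0^\infty\frac{f(r+h)-f(r)}h\,(1-\varphi(r))\,dr\\
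&\le\frac{F(h)}h+\Big\|\frac{f(\cdot+h)-f}h-f'\Big\|_1+2R\beta_0+\int_{\{|f'|>Rf\}}|f'| .
\end{align*}
As $h\to0$, the first term tends to $f(0)$ and the second to $0$. The last term tends to $0$ as $R\to\infty$, because $f>0$ almost everywhere. Choose $R$ and then $\beta_0$.
\end{proof}

\begin{prop}\label{toone}
Fix $\tau$ and $w$, and assume the net profit condition if $\tau=\infty$. Then $V(\tau,0,w)\to1$ as $\eta\downarrow0$.
\end{prop}

\begin{proof}
Choose $p'\in(0,p)$ such that $S=\sup_{t\le\tau}(Q_t-p't)$ is finite almost surely. For $\tau=\infty$ this is possible by the law of large numbers. Use retention $1$ until time $h$ and a constant $q_0>0$ afterwards. If $k\le(p-p')q_0$, then $cq_0-k\ge p'q_0$. So on $\{\sigma_1>h\}$ we have $X_t\ge ph-q_0(p'h+S)$ for $h\le t\le\tau$. Let $\eta\downarrow0$, then $q_0\downarrow0$, and then $h\downarrow0$.
\end{proof}

\section{Dynamic Programming and Randomized Strategies}

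For a continuous $u:(0,\infty]\times[0,\infty)\to[0,1]$, define
\begin{align*}
\Phi_u(\tau,x,q)&=\begin{cases}\E[u(\tau,x-qU);\,qU\le x],&\tau>0,\\ 1,&\tau\le0,\end{cases}\\
\Lambda_u(z,\nu)&=\int_0^\infty f_w(r)\int\Phi_u(\tau-r,\xi_r,q)\,\nu_r(dq)\,dr .
\end{align*}
We omit the subscript when $u=v$. By Proposition \ref{lip}, $\Phi$ is nonincreasing in $\tau$ and nondecreasing in $x$.

Suppose that $\pi$ starts with the plan $\nu$, and that its continuations after the first claim have survival probabilities at most $u$. Conditioning on that claim gives
\begin{equation}\label{first}
J(z;\pi)\le\Lambda_u(z,\nu).
\end{equation}
This always holds with $u=v$.

Identify plans that agree almost everywhere, and give them the topology of weak convergence of the measures $e^{-r}dr\,\nu_r(dq)$. This is the usual compact metrizable space of relaxed controls \cite{Dav}. We use the following selection theorem \cite[Proposition 7.33]{BS}. Let $\mathcal X$ be metrizable, $\mathcal Y$ compact metrizable, and $\mathcal C\subset\mathcal X\times\mathcal Y$ closed with nonempty sections. For an upper semicontinuous extended-real function on $\mathcal C$, the maximum over each section is attained by a Borel selector and is upper semicontinuous on $\mathcal X$.

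\begin{lem}\label{usc}
The set of feasible pairs $(z,\nu)$ is closed, and $\Lambda_u$ is upper semicontinuous on it. Hence $\max_\nu\Lambda_u(z,\nu)$ is upper semicontinuous in $z$ and is attained by a Borel selector.
\end{lem}

\begin{proof}
If $(z_j,\nu^j)\to(z,\nu)$, then $\xi^j\to\xi$ locally uniformly, which proves closedness. Also $f_{w_j}\to f_w$ in $L^1$, so the probability measures $f_{w_j}(r)dr\,\nu^j_r(dq)$ converge weakly. So do their images under $(r,q)\mapsto(\tau_j-r,\xi^j_r,q)$. By Fatou's lemma, $\Phi_u$ is upper semicontinuous. The portmanteau theorem completes the proof.
\end{proof}

\begin{thm}\label{dpp}
For every state, $V(z)=\max_\nu\Lambda(z,\nu)$, and an optimal (possibly randomized) strategy exists.
\end{thm}

\begin{proof}
Consider a strategy that starts with $\nu$. Suppose that, when the $j$-th claim leaves it in the state $(\tau',x',0)$, it uses a plan with $\Lambda\ge v(\tau',x')-\e_j$. We claim that
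\begin{equation}\label{verif}
J(z;\pi)\ge\Lambda(z,\nu)-\sum_{j\ge1}\e_j\,\PP(\sigma_j<\tau).
\end{equation}
Put $M_j=0$ if ruin has occurred by time $\sigma_j\wedge\tau$. Otherwise put $M_j=v(\tau-\sigma_j,X_{\sigma_j})$ if $\sigma_j<\tau$, and $M_j=1$ if $\sigma_j\ge\tau$. Then $\E M_1=\Lambda(z,\nu)$ and $\E M_{j+1}\ge\E M_j-\e_j\PP(\sigma_j<\tau)$. Moreover, $M_j$ is at most the indicator of survival up to $\sigma_j\wedge\tau$. Letting $j\to\infty$ proves \eqref{verif}.

By \eqref{first}, $V\le\max_\nu\Lambda$. The strategy that always uses the selector of Lemma \ref{usc} therefore satisfies \eqref{verif} with $\e_j=0$. Its survival probability is at least $\max_\nu\Lambda\ge V$.
\end{proof}

We call $V(z)-\Lambda(z,\nu)$ the \emph{defect} of a feasible plan, and call a plan \emph{optimal} if its defect is zero. By \eqref{first}, the loss $V-J$ of a strategy is at least the defect of its first plan.

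\begin{thm}\label{approx}
$V$ is the supremum of $J$ over ordinary strategies. If $\tau<\infty$, there is $C=C(z)$ such that $V(z)-V_n(z)\le C/n$ for all $n\ge1$.
\end{thm}

\begin{proof}
Fix a feasible plan $\nu$ and $h>0$. Put $h'=ch/p\ge h$ and $I_i=[ih,(i+1)h)$ for $i\ge0$. The function
\[
\varphi_i(q)=\Phi\big(\tau-(i+1)h,\ \xi_{ih}+ph,\ q\big)
\]
is upper semicontinuous, and it dominates $\Phi(\tau-r,\xi_r,q)$ for $r\in I_i$. Maximize $\int\varphi_i\,d\mu$ over the probability measures $\mu$ with mean $h^{-1}\int_{I_i}\bar q$. By Bauer's maximum principle, the maximum $a_i\in[0,1]$ is attained at an extreme point, which has at most two atoms.

Define an ordinary plan $\nu^h$ as follows. It equals $1$ on $[0,h')$. On $h'+I_i$ it takes the two atoms in turn, for times proportional to their masses. Its path equals $\xi_{ih}+ch$ at time $h'+ih$, so it is at least $\xi_{ih}+ph$ on $h'+I_i$. Thus $\nu^h$ is feasible, and its integrand on $h'+I_i$ is at least $\varphi_i(q)$. Therefore
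\[
\Lambda(z,\nu)-\Lambda(z,\nu^h)\le h\sum_ia_i\Big(\sup_{I_i}f_w-\inf_{h'+I_i}f_w\Big)\le\frac{(2+c/p)\|f'\|_1}{\bar F(w)}\,h .
\]

Start with $\nu^h$ for an optimal plan $\nu$. After each claim, round the remaining time up and the capital down to multiples of $h$, and use $\nu^h$ for an optimal plan of the rounded state. Only countably many plans are involved, so this is an ordinary strategy. By monotonicity and Proposition \ref{lip}, all its defects are at most $C_1h$. For $\tau<\infty$, \eqref{verif} gives $J\ge V-C_1h(1+\E N_\tau)$. For $\tau=\infty$, use the mesh $2^{-j}h$ after the $j$-th claim to get $J\ge V-2C_1h$.

Finally, let $\tau<\infty$. An interclaim period of length $\ell\le h'$ contains no revision. A longer one contains at most $2\lceil(\ell-h')/h\rceil+1\le3\ell/h$ revisions, counting the return to retention $1$ at its end. So there are at most $3\tau/h$ in total, and we take $h=3\tau/n$.
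\end{proof}

\begin{rem}
In \cite{TB} retentions must also be c\`adl\`ag. This gives the same value for $\tau<\infty$. For an ordinary $\pi$, put $\pi^h_t=h^{-1}\int_{t-h}^t\pi$, with $\pi=1$ before time $0$. Then $\pi^h$ is continuous, and
\[
\E\int_0^\tau|\pi^h_t-\pi_t|\,(dt+dN_t)=\E\int_0^\tau|\pi^h_t-\pi_t|\,(1+\lambda(W_t))\,dt\to0 .
\]
So the surplus processes converge uniformly on $[0,\tau]$ in probability. Given any extra capital $pe>0$, the strategies $\pi^h$ therefore do as well as $\pi$ in the limit. That capital is obtained by first using retention $1$ for a time $e$, at a loss that vanishes with $e$ by Proposition \ref{lip}.
\end{rem}

\section{Nonexistence}

For a plan $\nu$, put $\omega_r=\int q(1-q)\,\nu_r(dq)$. This vanishes exactly when $\nu_r$ is carried by $\{0,1\}$. The following area estimate is the core of the paper.

\begin{lem}\label{area}
Let $f(w_0)>0$, $k_0>0$ and $D(w_0)>k_0\gamma$. There are $\beta\in(0,1)$ and $K<\infty$, independent of $\eta$, such that the following holds whenever $k\le k_0$. Let $z$ belong to the open set
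\[
\mathcal Z=\{(\tau,x,w):|w-w_0|<\beta,\ v(\tau,0)>1-\beta\},
\]
and let $\nu$ be a feasible plan with defect $\e$. Suppose that $0\le r_1<r_2\le\beta\wedge\tau$, that $\xi\le\beta$ on $[r_1,r_2]$, and that $x_i=\xi_{r_i}$ satisfy $x_1/k+x_2/p\le r_2-r_1$. Then
\begin{equation}\label{areaineq}
\int_{r_1}^{r_2}(\xi_r+\omega_r)\,dr\le K\big(\e+x_1^2/k^2+x_2^2\big).
\end{equation}
\end{lem}

\begin{proof}
Choose $\gamma_1>\gamma$, $\rho\in(0,D(w_0))$ and $\alpha>0$ so that $\rho_1:=\rho/p-\alpha$ satisfies $p\rho_1>k_0\gamma_1$. We shall take $\beta$ small, and all constants below are independent of $z$ and of $k\le k_0$. Extend $f$ to negative arguments as a $C^1$ function, and put
\[
m(s)=f(w+s)\,v(\tau-s,0),\qquad -\beta/p\le s\le\beta,\quad s<\tau .
\]
By Proposition \ref{lip}, $m$ is uniformly Lipschitz, and its values lie in an interval $[m_-,m_+]$ that shrinks to $f(w_0)$ as $\beta\to0$. We may therefore assume that $m_->0$ and
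\[
\kappa:=m_-p\rho_1-m_+k_0\gamma_1>0 .
\]

\emph{Step 1.} We claim that, for $0\le r<\beta\wedge\tau$ and $0\le y\le\beta$,
\begin{equation}\label{s1}
f(w+r)\,v(\tau-r,y)\le m(r-y/p)\,(1-\rho y/p).
\end{equation}
Put $h=y/p$ and $e=(D(w_0)-\rho)/3$. By \eqref{D} and the continuity of $f'$, for small $\beta$,
\[
f(w+r)\le f(w+r-h)\big(1-(D(w_0)+f(0)-e)h\big).
\]
Since $v(\tau-r,y)\ge v(\tau,0)>1-\beta$, Proposition \ref{slope} gives, for small $\beta$,
\[
v(\tau-r,y)\le v(\tau-r+h,0)\big(1+(f(0)+2e)h\big).
\]
Multiplying these inequalities proves \eqref{s1}.

\emph{Step 2.} We claim that, for $0\le y\le\beta$ and $q\in[0,1]$,
\begin{equation}\label{s2}
\PP(qU\le y)\le(1-q)(1+\alpha y)+\gamma_1qy-\tfrac12q(1-q).
\end{equation}
Put $d=\bar G(3/\alpha)>0$ and assume $\alpha\beta\le1$. There are three cases.

\emph{Case 1: $q\le\alpha y/3$.} The right side is at least $1+\alpha y-3q\ge1$.

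\emph{Case 2: $\alpha y/3<q\le d/2$.} The left side is at most $1-d$. The right side is at least $(1-q)(1-q/2)\ge1-d$.

\emph{Case 3: $q>d/2$.} For small $\beta$, the left side is at most
\[
\gamma_1y/q\le\gamma_1qy+(4\gamma_1\beta/d)(1-q)\le\gamma_1qy+\tfrac12(1-q),
\]
and this is at most the right side.

\emph{Step 3.} Let $P(\nu)=\int_{r_1}^{r_2}f(w+r)\int\Phi(\tau-r,\xi_r,q)\,\nu_r(dq)\,dr$. We have $\Phi(\tau,y,q)\le v(\tau,y)\,\PP(qU\le y)$, and we may assume $\rho\beta/p\le1/2$. By \eqref{s1} and \eqref{s2}, the integrand of $P(\nu)$ is at most
\[
m(r-\xi_r/p)(1-\bar q_r)-m_-\rho_1\xi_r(1-\bar q_r)+m_+\gamma_1\xi_r\bar q_r-\tfrac14m_-\omega_r .
\]
Now use $1-\bar q=(p-\xi')/c$ and $\bar q=(k+\xi')/c$. The first term is an exact derivative:
\[
\int_{r_1}^{r_2}m(r-\xi_r/p)(1-\bar q_r)\,dr=\frac pc\int_{r_1-x_1/p}^{r_2-x_2/p}m(s)\,ds .
\]
With $A=\int_{r_1}^{r_2}\xi$, we also have
\[
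\int_{r_1}^{r_2}\xi(1-\bar q)=\frac{pA}c-\frac{x_2^2-x_1^2}{2c},\qquad
\int_{r_1}^{r_2}\xi\bar q=\frac{kA}c+\frac{x_2^2-x_1^2}{2c}.
\]
Consequently,
\begin{equation}\label{upper}
P(\nu)\le\frac pc\int_{r_1-x_1/p}^{r_2-x_2/p}m-\frac\kappa cA-\frac{m_-}4\int_{r_1}^{r_2}\omega+K_1x_2^2 .
\end{equation}

\emph{Step 4.} Define $\tilde\nu$ by changing $\nu$ on $[r_1,r_2]$ only. It uses retention $0$ for a time $x_1/k$, then the coin $\nu^*$ until time $r_2-x_2/p$, and then retention $1$. Its path falls to zero, rests there, and rises to $x_2$ at time $r_2$. So $\tilde\nu$ is feasible, and $P(\tilde\nu)\le P(\nu)+\e$. Discarding the last phase,
\[
P(\tilde\nu)\ge\int_{r_1}^{r_1+x_1/k}m+\frac pc\int_{r_1+x_1/k}^{r_2-x_2/p}m .
\]
Since $(p/c)(x_1/p+x_1/k)=x_1/k$, the quantity
\[
\frac pc\int_{r_1-x_1/p}^{r_1+x_1/k}m-\int_{r_1}^{r_1+x_1/k}m
\]
equals $x_1/k$ times a difference of two averages of $m$. It is therefore at most $K_2x_1^2/k^2$. Comparing with \eqref{upper} gives
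\[
\frac\kappa cA+\frac{m_-}4\int_{r_1}^{r_2}\omega\le\e+K_2x_1^2/k^2+K_1x_2^2 .
\]
As $c\le p+k_0$, this proves \eqref{areaineq}.
\end{proof}

\begin{lem}\label{crit}
In the setting of Lemma \ref{area}, let $z=(\tau,0,w_0)\in\mathcal Z$ and $0<L<\beta\wedge\tau$. If every optimal plan for $z$ has $\xi=0$ on $[0,L]$, then $z$ is singular.
\end{lem}

\begin{proof}
Put $K'=K\max(1,k^{-2})$. Choose $\zeta\in(0,\beta)$ with $\zeta/k+\zeta/p\le L/2$ and $\zeta<L/(16K')$.

Suppose that $z_j\to z$ and that $\nu^j$ are feasible for $z_j$, with defects tending to zero. By Lemma \ref{usc} and the continuity of $V$, every limit point of $\nu^j$ is optimal for $z$. Hence $\xi^j\to0$ uniformly on $[0,L]$. So there are a neighbourhood $O\subset\mathcal Z$ of $z$, on which the horizon exceeds $L$, and $\e_0>0$ with the following property. Every plan for a state in $O$ with defect $\e\le\e_0$ has $\xi\le\zeta$ on $[0,L]$.

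For such a plan, put $H(t)=\int_t^{L-t}(\xi+\omega)$ for $0\le t\le L/4$. Then $-H'(t)\ge\xi_t+\xi_{L-t}$ almost everywhere, so \eqref{areaineq} gives
\[
H(t)-K'\e\le K'(\xi_t+\xi_{L-t})^2\le K'H'(t)^2 .
\]
Suppose that $H(L/4)>K'\e$. Then $\sqrt{H-K'\e}$ decreases on $[0,L/4]$ at rate at least $1/(2\sqrt{K'})$, so its value at $0$ is at least $L/(8\sqrt{K'})$. But that value is at most $2\zeta\sqrt{K'}$, contrary to the choice of $\zeta$. We conclude that
\begin{equation}\label{mid}
\int_{L/4}^{3L/4}(\xi_r+\omega_r)\,dr\le K'\e .
\end{equation}

If $\e=0$, then on $[L/4,3L/4]$ the path is zero, so almost everywhere $\bar q_r=k/c$ and $\omega_r=0$. This means $\nu_r=\nu^*$. Thus no ordinary plan is optimal in $O$, and neither is any ordinary strategy.

Now let the plan be ordinary with at most $n$ revisions. On a subinterval of length $\ell\le1$ with constant retention $q$, the path is affine and nonnegative. This subinterval contributes at least
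\[
\tfrac12|cq-k|\ell^2+q(1-q)\ell\ge a_0\ell^2,\qquad a_0:=\min_{q\in[0,1]}\big\{\tfrac12|cq-k|+q(1-q)\big\}>0,
\]
to the integral in \eqref{mid}. At most $n+1$ such subintervals cover $[L/4,3L/4]$. By the Cauchy--Schwarz inequality, $K'\e\ge a_0L^2/(4(n+1))$. Hence $V-V_n\ge\min\{\e_0,\,a_0L^2/(8K'n)\}$ on $O$.
\end{proof}

The first application holds for any loading.

\begin{thm}\label{short}
Suppose that $f(w)>0$ and $D(w)>\eta p\gamma$. For all sufficiently small $\tau>0$, the state $(\tau,0,w)$ is singular, and its only optimal plan on $[0,\tau]$ is the coin $\nu^*$. If also $f(0)>0$ and $D(0)>\eta p\gamma$, then for all sufficiently small $\tau$,
\begin{equation}\label{bdry}
V(\tau,0,w)=\E\big[(1+\eta)^{-N_\tau}\mid W_0=w\big].
\end{equation}
\end{thm}

\begin{proof}
Apply Lemma \ref{area} with $w_0=w$ and $k_0=k$. Take $\tau$ so small that $\tau$, $p\tau$ and $F(\tau)$ are less than $\beta$. Since $v(\tau,0)\ge\bar F(\tau)$, the state lies in $\mathcal Z$. Every path from it satisfies $\xi\le\beta$ on $[0,\tau]$.

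An optimal plan has $\xi_\tau=0$. Otherwise its path reaches the safe level at some time $r_0<\tau$, and $\bar q>0$ on a subset of $(r_0,\tau)$ of positive measure. Since claims are unbounded, $\Phi<1$ for $q>0$. Using retention $0$ on $(r_0,\tau)$ gives $\Phi=1$ there, which is strictly better.

Now \eqref{areaineq} on $[0,\tau]$, with $\e=x_1=x_2=0$, gives $\xi=\omega=0$. So the plan is the coin, and Lemma \ref{crit} applies with $L=\tau/2$.

Under the additional hypothesis, the optimal strategy also uses the coin after each claim that it survives. It survives each claim independently with probability $p/c=1/(1+\eta)$, which gives \eqref{bdry}.
\end{proof}

The second application holds for any horizon.

\begin{thm}\label{small}
Fix $\tau\in(0,\infty]$, and assume the net profit condition if $\tau=\infty$. If $f(w_0)>0$ and $D(w_0)>0$, then $(\tau,0,w_0)$ is singular for all sufficiently small $\eta>0$. Such an age $w_0$ exists whenever $F$ is not exponential.
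\end{thm}

\begin{proof}
Choose $k_0>0$ with $k_0\gamma<D(w_0)$, and take $\beta$ and $K$ from Lemma \ref{area}. Fix $0<L<\beta\wedge\tau$; note that $f>0$ on $[w_0,w_0+L]$. By Proposition \ref{toone}, $z=(\tau,0,w_0)\in\mathcal Z$ for small $\eta$. Every optimal plan for $z$ satisfies
\[
\int_0^Lf_{w_0}(r)\int\PP(qU>\xi_r)\,\nu_r(dq)\,dr\le1-V(z).
\]
For $q\in[0,1]$ and $y\ge0$ we have $q\le y+\PP(qU>y)/\bar G(1)$, as is seen by treating $q\le y$ and $q>y$ separately. Since $\xi'\le c\bar q$, Gronwall's inequality gives
\begin{equation}\label{gron}
\sup_{[0,L]}\xi\le\frac{ce^{cL}\,(1-V(z))}{\bar G(1)\,\min_{[0,L]}f_{w_0}} .
\end{equation}
The right side tends to $0$ as $\eta\downarrow0$.

Put $A(r)=\int_0^r\xi$. For small $\eta$, we may apply \eqref{areaineq} with $r_1=x_1=\e=0$, since $\xi_r\le pr$. This gives $A(r)\le KA'(r)^2$ on $[0,L]$. If $A(L/2)>0$, then $(\sqrt A)'\ge1/(2\sqrt K)$ on $[L/2,L]$, and so $A(L)\ge L^2/(16K)$. Since $K$ and $L$ do not depend on $\eta$, this contradicts \eqref{gron} for small $\eta$. Thus every optimal plan has $\xi=0$ on $[0,L/2]$, and Lemma \ref{crit} applies.

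Finally, suppose that $D\le0$ on $(0,\infty)$. Then $e^{f(0)w}f(w)$ is nondecreasing. If $f(0)=0$, this is impossible for a density. If $f(0)>0$, then $f(w)\ge f(0)e^{-f(0)w}$. Both sides integrate to one, so they are equal, and $F$ is exponential.
\end{proof}

For example, Erlang interclaim times of order two and rate $b$ have $D(w)=b-1/w$, so every $w_0>1/b$ qualifies.

A claim resets the age and can leave almost no capital. We now use this to spread singularity to other states.

\begin{lem}\label{spread}
Let $G$ be strictly increasing on $[0,\infty)$, and let $z=(\tau,x,w)$ with $x<k\tau$. If $\tau<\infty$, put $\theta=(k\tau-x)/c$ and assume that $(\tau',0,0)$ is singular for all $\tau'\in(0,\tau-\theta/2)$. If $\tau=\infty$, assume that $(\infty,0,0)$ is singular. Then $z$ is singular.
\end{lem}

\begin{proof}
For $y=(\tau',x')$, put $\iota(y)=0$ if some ordinary strategy is optimal at $(y,0)$. Otherwise put $\iota(y)=\inf_nn\,(v-v_n)(y)$. Define
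\[
\chi(y)=\inf_{y'}\{\iota(y')+|y-y'|\}.
\]
Then $\chi$ is continuous, $0\le\chi\le\iota\le v$, and $\chi(y)>0$ whenever $(y,0)$ is singular. Also $v_n\le v-\chi/n$. The difference $\Lambda-\Lambda_{v-\chi}$ is the expected value of $\chi$ just after the first claim, counted as zero if that claim causes ruin or comes after the horizon.

We first show that this difference is positive for every optimal plan $\nu$ at $z$. If $\tau<\infty$, feasibility gives $\int_0^\tau\bar q\ge\theta$, so $\bar q_r>0$ for a set of $r\in(\theta/2,\tau)$ of positive measure. If $\tau=\infty$, the same is true on $(0,\infty)$. For each such $r$, the hypothesis gives $\chi(\tau-r,\cdot)>0$ near $0$. It also gives $v(\tau-r,0)>0$, since $v\ge\chi$.

\emph{Case 1: $\xi_r>0$.} Since $G$ is strictly increasing and $\bar q_r>0$, a claim at time $r$ leaves the capital in any given interval $[0,e)$ with positive probability.

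\emph{Case 2: $\xi_r=0$.} For almost every such $r$ we have $\bar q_r=k/c$, and $\Phi(\tau-r,0,q)=v(\tau-r,0)\mathbf 1_{\{q=0\}}$. Replacing $\nu_r$ by $\nu^*$ at these times does not change the path. So optimality forces $\nu_r(\{0\})=p/c$ almost everywhere on this set. A claim at time $r$ then leaves capital exactly $0$ with positive probability.

This proves the assertion. It follows that $\max_\nu\Lambda_{v-\chi}(z,\nu)<V(z)$, whether or not the maximizer is an optimal plan. By Lemma \ref{usc}, there are $a>0$ and a neighbourhood $O$ of $z$ on which $\Lambda_{v-\chi}\le V-a$ for all feasible plans. For $z'\in O$ and a strategy with at most $n$ revisions, \eqref{first} gives
\[
J\le\Lambda_{v-\chi/n}=\big(1-\tfrac1n\big)\Lambda+\tfrac1n\Lambda_{v-\chi}\le V(z')-\frac an .
\]

Suppose finally that an ordinary strategy is optimal at $z'\in O$. Its first plan has $\Lambda=V$, and hence $\Lambda-\Lambda_{v-\chi}\ge a$. With positive probability, the first claim therefore leads to a state with $\chi>0$. There the ordinary continuation is strictly suboptimal. So $J<\Lambda=V$, a contradiction.
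\end{proof}

\begin{thm}\label{global}
Let $G$ be strictly increasing on $[0,\infty)$, and let $\lambda(0)>0$ and $\lambda'(0)<0$.

(1) Suppose that $-\lambda'(0)/\lambda(0)>\eta p\gamma$. Then at every state $z$ with $\tau<\infty$ and $x<\eta p\tau$, no ordinary strategy is optimal, and there are $0<a\le C<\infty$ such that
\[
\frac an\le V(z)-V_n(z)\le\frac Cn\qquad\text{for all }n\ge1 .
\]

(2) Under the net profit condition, for all sufficiently small $\eta>0$, every state with $\tau=\infty$ is singular.
\end{thm}

\begin{proof}
By \eqref{D}, $D(0)=-\lambda'(0)/\lambda(0)$.

(1) By Theorem \ref{short}, $(\tau,0,0)$ is singular for all small $\tau$. If this holds for all $\tau<\tau_1$, then Lemma \ref{spread}, with $\theta=k\tau/c$, extends it to all $\tau<\tau_1/(1-k/(2c))$. So it holds for all finite $\tau$. One more application of Lemma \ref{spread} shows that $z$ is singular. The upper bound is Theorem \ref{approx}.

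(2) Combine Theorem \ref{small}, for $w_0=0$, with Lemma \ref{spread}.
\end{proof}

If the interclaim time is exponential with a random rate $B>0$ taking finitely many values, then $D(0)=\operatorname{Var}B/\E B$. For lognormal claims, or gamma claims of shape greater than one, $\gamma=0$. So part (1) holds for all $p$ and $\eta$ as soon as $B$ is not constant. For exponential claims of mean $\mu$, it holds when $\operatorname{Var}B/\E B>\eta p/\mu$. In these cases no admissible strategy is optimal at any point of the domain $\mathcal D^*$ of \cite{TB}.

\section{Existence and the Poisson Characterization}

The first converse is essentially due to Schmidli \cite{Sch}. We give a short proof under our assumptions.

\begin{prop}\label{pois}
If $F$ is exponential and the net profit condition holds, then for every $\eta>0$ an ordinary optimal strategy exists at every state with $\tau=\infty$.
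\end{prop}

\begin{proof}
Here $\lambda$ is constant and $V=v(x)$. The net profit condition gives $v(0)>0$. The function
\[
\Delta(x,q):=\lambda\big(v(x)-\Phi(x,q)\big)\ge\lambda v(0)\,\PP(qU>x)
\]
is lower semicontinuous. Put
\[
H(x)=\inf_{k/c<q\le1}\frac{\Delta(x,q)}{cq-k}\le\frac\lambda p .
\]
The numerator is at least $\lambda v(0)\bar G(cx/k)$, so the ratio remains lower semicontinuous when it is set to $+\infty$ at $q=k/c$. Hence there is a Borel minimizer $q^*(x)$, and $cq^*(x)-k\ge p\,v(0)\bar G(cx/k)$. Note that $\Delta(x,q)\ge H(x)(cq-k)$ for all $q\in[0,1]$.

Let $\nu$ be an optimal plan for $x$. By lack of memory, its part after time $r$ is optimal for $\xi_r$. Differentiating $v(\xi_r)=\int_r^\infty\lambda e^{-\lambda(t-r)}\int\Phi(\xi_t,q)\,\nu_t(dq)\,dt$ gives, almost everywhere,
\begin{equation}\label{pode}
\frac d{dr}v(\xi_r)=\int\Delta(\xi_r,q)\,\nu_r(dq)\ge H(\xi_r)\,\xi'_r .
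\end{equation}
The path is unbounded. Indeed, if $\xi\le R$, the middle term is at least $\lambda v(0)\bar G(2cR/k)(\bar q_r-k/(2c))$. Feasibility gives $\int_0^r\bar q\ge(kr-x)/c$, so $v(\xi_r)\to\infty$, which is absurd. Integrating \eqref{pode} up to the first visit to $x'$, we obtain $v(x')-v(x)\ge\int_x^{x'}H$ for all $x'>x\ge0$.

Define $\xi^*$ by $\int_x^{\xi^*_r}dy/(cq^*(y)-k)=r$. This is the path of the ordinary plan $q_r=q^*(\xi^*_r)$. Along it,
\[
\frac d{dr}v(\xi^*_r)\ge H(\xi_r^*)(cq_r-k)=\lambda\big(v(\xi^*_r)-\Phi(\xi^*_r,q_r)\big).
\]
Multiplying by $e^{-\lambda r}$ and integrating shows that this plan has $\Lambda\ge v(x)$. Now apply \eqref{verif} with $\e_j=0$.
\end{proof}

The second converse concerns finite horizons and very heavy tails, such as $\bar G(y)=(1+y)^{-\alpha}$ with $0<\alpha\le1$. Following Dubins and Savage \cite{DS}, we call a strategy \emph{bold} if it retains everything until the safe level is reached and nothing afterwards. Part (2) below shows that the threshold $\eta p\gamma$ in Theorems \ref{short} and \ref{global} cannot be lowered in general.

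\begin{prop}\label{bold}
Suppose that $G$ has a continuous density $g$ on $[0,\infty)$ and that $y\bar G(y)$ is nondecreasing. The bold strategy is optimal at $(\tau,x,w)$, for every $x\ge0$, in each of the following cases:

(1) $F$ is exponential and $\tau<\infty$;

(2) $f(0)>0$, $\max\{D(0),D(w)\}<\eta p\gamma$, and $\tau$ is sufficiently small.
\end{prop}

\begin{proof}
Let $\tau_0$ be the initial horizon; all states below have $\tau\le\tau_0$. Let $B$ be the survival probability of the bold strategy, and put $b=B(\cdot,\cdot,0)$. It suffices to prove that $\Lambda_b\le B$ for all feasible plans, at the initial age and at age $0$. Indeed, Theorem \ref{dpp} then gives $\sup(v-b)\le F(\tau_0)\sup(v-b)$. So $v=b$, and then $V\le B$.

We may assume that $\theta=(k\tau-x)/c>0$. Write $\Psi(\theta,x)=\Phi_b(\tau,x,1)$. Conditioning on the first claim gives
\begin{equation}\label{Z}
Z:=\bar F(w)B=\bar F(w+\theta)+\int_0^\theta f(w+r)\,\Psi(\theta-r,x+pr)\,dr .
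\end{equation}
For $w=0$, this is a fixed point equation for $b$, given by a contraction that preserves continuity. So $b$ and $\Psi$ are continuous.

The bold strategy survives exactly when $x+pt-Q_t$ stays nonnegative until $ct-Q_t$ reaches $c\theta$. Hence $b$ is nondecreasing in $x$, both for fixed $\theta$ and for fixed $\tau$. A retained claim $y$ sends $(\theta,x)$ to $(\theta+y/c,\,x-y)$, and $b\ge\bar F(\tau_0)$. Therefore
\begin{equation}\label{Psi}
\Psi(\theta,x)\le G(x),\qquad \Psi(\theta,x')-\Psi(\theta,x)\ge\bar F(\tau_0)\big(G(x')-G(x)\big)\quad(x'>x).
\end{equation}
Moreover, $\PP(qU>y)\ge q\bar G(y)$ by hypothesis. So $qU$ stochastically dominates a claim retained with probability $q$, a comparison familiar from the study of infinite-mean losses \cite{CEW}. It gives
\begin{equation}\label{chord}
\Phi_b(\tau,x,q)\le(1-q)\,b(\tau,x)+q\,\Psi(\theta,x).
\end{equation}

Use the coordinates $\theta$, $y=x+p\theta$ and $a=w+\theta$, in which
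\[
Z=\bar F(a)+\int_0^\theta f(a-t)\,\Psi(t,y-pt)\,dt .
\]
Along a plan, $\theta'=-\bar q$, $y'=-k(1-\bar q)$ and $a'=1-\bar q$. The function $Z$ has continuous partial derivatives in $\theta$ and $a$, and it is nondecreasing in $y$. Along the path it is thus the sum of a linear function and a nonincreasing one, so its increments are at most the integral of its derivative. Let $(\tau,x,w)$ now denote the current state. Using \eqref{Psi}, and \eqref{Z} at age $0$, we get almost everywhere
\[
Z'+f(w)\big[(1-\bar q)\,b(\tau,x)+\bar q\,\Psi(\theta,x)\big]\le-(1-\bar q)\int_0^\theta\Gamma(r)\,dr,
\]
where
\[
\Gamma(r)=\big[f'(w+r)+f(w)f(r)\big]\big(1-\Psi(\theta-r,x+pr)\big)+k\bar F(\tau_0)f(w+r)\,g(x+pr).
\]
In case (1) the square bracket vanishes, so $\Gamma\ge0$. In case (2), for a plan started at age $w_0$, we have $\Gamma\to f(w_0)(k\gamma-D(w_0))>0$ uniformly as $\tau_0\to0$. So $\Gamma\ge0$ for small $\tau_0$.

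By feasibility, $\theta$ reaches $0$ by the horizon, and at that time $Z$ equals $\bar F$ of the current age. Integrate up to that time, using \eqref{chord} before it and $\Phi_b\le1$ after it. This gives $\Lambda_b\le B$.
\end{proof}

\begin{thm}\label{char}
Fix $p$, $F$, $G$ and $\tau$. Suppose either that $\tau=\infty$ and the net profit condition holds, or that $\tau<\infty$ and $G$ is as in Proposition \ref{bold}. Then the following are equivalent.

(1) For every $\eta>0$ and all $x,w\ge0$, some ordinary strategy minimizes the ruin probability from $(\tau,x,w)$.

(2) The claims arrive as a Poisson process.
\end{thm}

\begin{proof}
Theorem \ref{small} shows that (1) implies (2). Propositions \ref{pois} and \ref{bold} give the converse.
\end{proof}

\section{Concluding Remark}

Under Assumption \ref{ass}, the natural solution of the renewal reinsurance problem is a randomized treaty. At a singular state, no amount of regularity of the HJB solution can produce an optimal feedback retention. There, an ordinary strategy with a finite horizon needs of order $1/\e$ revisions to come within $\e$ of the minimum, and that many suffice. Formula \eqref{bdry} also gives, for short horizons and under the hypotheses of Theorem \ref{short}, the boundary value at zero capital that was left implicit in \cite{TB}.

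Two questions remain open. We have not decided whether an ordinary optimal strategy always exists for Poisson arrivals with a finite horizon and a general claim distribution. This is why the finite-horizon equivalence in Theorem \ref{char} is restricted, while the nonexistence in Theorem \ref{small} is not. We have also not treated bounded claims, or claim distributions with $\gamma=\infty$.

\begin{thebibliography}{99}
\bibitem{AC} H. Albrecher and A. Cani, On randomized reinsurance contracts, \emph{Insurance Math. Econom.} 84 (2019), 67--78.
\bibitem{BM} L. Bai and J. Ma, On optimal dividend and investment strategy under renewal risk models, arXiv:1908.11586.
\bibitem{BMX} L. Bai, J. Ma and X. Xing, Optimal dividend and investment problems under Sparre Andersen model, \emph{Ann. Appl. Probab.} 27 (2017), 3588--3632.
\bibitem{BS} D. P. Bertsekas and S. E. Shreve, \emph{Stochastic Optimal Control: The Discrete Time Case}, Academic Press, 1978.
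\bibitem{Br} P. Br\'emaud, \emph{Point Processes and Queues}, Springer, 1981.
\bibitem{CEW} Y. Chen, P. Embrechts and R. Wang, An unexpected stochastic dominance: Pareto distributions, dependence, and diversification, \emph{Oper. Res.} 73 (2025).
\bibitem{Dav} M. H. A. Davis, \emph{Markov Models and Optimization}, Chapman and Hall, 1993.
\bibitem{DW} D. C. M. Dickson and H. R. Waters, Optimal dynamic reinsurance, \emph{ASTIN Bull.} 36 (2006), 415--432.
\bibitem{DS} L. E. Dubins and L. J. Savage, \emph{How to Gamble If You Must}, McGraw-Hill, 1965.
\bibitem{GZ} L. Gajek and D. Zagrodny, Reinsurance arrangements maximizing insurer's survival probability, \emph{J. Risk Insur.} 71 (2004), 421--435.
\bibitem{HT} C. Hipp and M. Taksar, Optimal non-proportional reinsurance control, \emph{Insurance Math. Econom.} 47 (2010), 246--254.
\bibitem{HV} C. Hipp and M. Vogt, Optimal dynamic XL reinsurance, \emph{ASTIN Bull.} 33 (2003), 193--207.
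\bibitem{Mi} A. Miele, Extremization of linear integrals by Green's theorem, in \emph{Optimization Techniques} (G. Leitmann, ed.), Academic Press, 1962.
\bibitem{PT} M. Preischl and S. Thonhauser, Optimal reinsurance for Gerber--Shiu functions in the Cram\'er--Lundberg model, arXiv:1809.00990.
\bibitem{Sc} M. Sch\"al, On piecewise deterministic Markov control processes: control of jumps and of risk processes in insurance, \emph{Insurance Math. Econom.} 22 (1998), 75--91.
\bibitem{Sch} H. Schmidli, Optimal proportional reinsurance policies in a dynamic setting, \emph{Scand. Actuar. J.} (2001), no. 1, 55--68.
\bibitem{TB} L. Tian and L. Bai, Minimizing the ruin probability under the Sparre Andersen model, arXiv:2004.08124.
\end{thebibliography}
\end{document}
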